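\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Minimax optimal submatrix detection: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a $d_1\times d_2$ matrix is observed in standard Gaussian noise, and that its mean is either zero or supported on an unknown $s_1\times s_2$ submatrix with entries at least $\mu$. Knight and Chhor determined, up to constants and for all $s_1,s_2,d_1,d_2$, the smallest $\mu$ at which the two cases can be told apart, and constructed an optimal test. We give a short, self-contained proof of their full theorem, including the guarantee for their test, with explicit constants. For the lower bound, we expand the second moment of the likelihood ratio as a power series. The row and column overlaps decouple in each term, and one inequality bounds all terms for all shapes. For the upper bound, we treat the constituent tests together and compare their rates with the lower bound in one line.
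\end{abstract}

\section{Introduction}

The theory of minimax testing developed by Ingster \citep[see][]{ingster2003} asks how strong a structured signal must be before it can be distinguished from noise. For sparse vectors, the answer is known non-asymptotically \citep{baraud2002,collier2017}. For a planted submatrix, \citet{butucea2013} found the answer in an asymptotic regime where the rows and columns of the submatrix are balanced, and \citet{knight2026} recently found it, up to constants, for every shape. Their formula is short, but its proof is a long analysis of nested parameter regimes. This note shows how to do without that analysis.

The observation is
\[
\Y=\X+\mathbf E\in\R^{d_1\times d_2},
\]
where $\X$ is deterministic and the entries of $\mathbf E$ are independent $N(0,1)$ variables. We write $\PP_\X$ for the law of $\Y$. Fix integers $1\le s_i\le d_i$, $i=1,2$. For $\mu>0$, let $\Theta(\mu)$ be the set of matrices $\X$ for which there are $s_1$ rows $S_1$ and $s_2$ columns $S_2$ such that $\X_{ij}\ge\mu$ on $S_1\times S_2$ and $\X_{ij}=0$ elsewhere. The hypotheses are
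\[
H_0:\X=0\qquad\text{and}\qquad H_1(\mu):\X\in\Theta(\mu).
\]

\begin{definition}
A measurable map $\Delta:\R^{d_1\times d_2}\to\{0,1\}$ is called a test, and its risk is
\[
\cR(\Delta,\mu)=\PP_0(\Delta=1)+\sup_{\X\in\Theta(\mu)}\PP_\X(\Delta=0).
\]
\end{definition}

\begin{definition}
For a fixed level $\eta\in(0,1)$, the minimax separation rate is
\[
\mu^*=\inf\Big\{\mu>0:\ \inf_\Delta\cR(\Delta,\mu)<\eta\Big\}.
\]
\end{definition}

\subsection{Prior work}

\citet{butucea2013} obtained the exact asymptotic detection boundary under growth conditions that include $s_1\log(d_1/s_1)\asymp s_2\log(d_2/s_2)$. For square submatrices, \citet{goswami2026} studied the minimax risk itself around that boundary. The theorem proved here and the test $\Delta^*$ appearing in it are due to \citet[Theorem 1]{knight2026}, whose lower bound strategy is shared with their work on bipartite graphs \citep{chhor2025}. The test builds on the truncated $\chi^2$ statistic of \citet{collier2017}. Our Lemma~\ref{lem:trunc} is a moment generating function version of the deviation bound for this statistic in \citet[Lemma 5]{liu2021}.

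More recently, \citet{zheng2026} characterized $(\mu^*)^2$, up to constants, as the root of an equation involving the overlap of two random submatrices. They also showed that this rate can be attained without knowing $s_1$ and $s_2$. To identify the root with the explicit formula, they invoke the theorem of Knight and Chhor. We know of no earlier proof of that formula other than the original one.

The tools in our lower bound are known. The second moment method is classical \citep{ingster2003}. Expanding the second moment in moments of the overlap is standard in the study of low-degree tests \citep{kunisky2019}. In particular, \citet{dadon2024} combine this expansion with Bell number bounds on the moments to get low-degree lower bounds for square submatrices, and \citet[Corollary 3]{zheng2026} bound the full expansion by a geometric series for an abstract set of signals. The moment inequality that we use is due to \citet[Corollary 1]{ahle2022}, and its order of magnitude goes back to \citet{latala1997}. We include proofs of everything we need.

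\subsection{Our contributions}

\begin{enumerate}
\item We prove the lower bound from a single estimate, \eqref{eq:key} below, on the moments of the overlap. The new step is Lemma~\ref{lem:product}, which shows that Ahle's inequality, capped at the trivial bound, yields the full rate for every shape.
\item We prove the upper bound for the original test $\Delta^*$. The comparison between the rates of its constituent tests and the lower bound takes one line. Power is obtained from a pointwise inequality, so no mean or variance of the truncated statistic has to be computed under the alternative.
\end{enumerate}

Section~\ref{sec:main} states the theorem and Section~\ref{sec:ub} describes the test. Section~\ref{sec:comparison} compares the proof with earlier ones, and Section~\ref{sec:discussion} records two by-products. Complete proofs are in Appendices~\ref{app:lb}--\ref{app:tech}.

\subsection{Notation}

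We write $[d]=\{1,\dots,d\}$ and $\cP_s(d)=\{S\subseteq[d]:|S|=s\}$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $\asymp$ for equality up to factors depending only on $\eta$. For $i=1,2$ and $t\ge0$, put
\[
a_i=\frac{s_i^2}{d_i},\qquad
L_i=\log\left(e\binom{d_i}{s_i}\right),\qquad
\ell_i(t)=\log\Big(1+\frac t{a_i}\Big).
\]
The function $\ell_i$ is increasing and concave with $\ell_i(0)=0$, so $\ell_i(t)/t$ is decreasing.

\section{Main result}\label{sec:main}

In this notation, the quantities introduced by \citet{knight2026} are
\[
\psi_{12}=\frac{\ell_2(L_1)}{s_1},\qquad
\psi_{21}=\frac{\ell_1(L_2)}{s_2},\qquad
\phi_{12}=\frac{\ell_2(1)}{a_1},\qquad
\phi_{21}=\frac{\ell_1(1)}{a_2},
\]
and the rate is
\[
R=(\psi_{12}+\psi_{21})\wedge\phi_{12}\wedge\phi_{21}.
\]

\begin{theorem}[Knight and Chhor]\label{thm:main}
For every $\eta\in(0,1)$ there are constants $c,C'>0$, depending only on $\eta$, such that the following statements hold for all $1\le s_1\le d_1$ and $1\le s_2\le d_2$.
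\begin{enumerate}
\item $(\mu^*)^2\ge cR$.
\item If $\mu^2\ge C'R$, then the test $\Delta^*$ in \eqref{eq:test} has $\cR(\Delta^*,\mu)<\eta$. In particular, $(\mu^*)^2\le C'R$.
\end{enumerate}
\end{theorem}

Our proof gives $c=(1-\eta)^2/(8e)$ and $C'=2M$, where
\begin{equation}\label{eq:constants}
K=40+8\log(3/\eta),\qquad M=8K^2+36/\eta.
\end{equation}

Here is the idea of the lower bound. Let $W_1$ and $W_2$ be the numbers of rows and columns shared by two independent, uniformly placed $s_1\times s_2$ submatrices. The second moment method asks for a bound on $\EE\exp(\mu^2W_1W_2)$. Although $W_1$ and $W_2$ are independent, this expectation does not factor. Each moment of $W_1W_2$ does, and we show that
\begin{equation}\label{eq:key}
\EE\big[(W_1W_2)^k\big]\le\Big(\frac{4k}{R}\Big)^k\qquad\text{for all integers }k\ge1.
\end{equation}
The exponential series is then dominated by a geometric one.

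\section{Upper bounds}\label{sec:ub}

We recall the test of \citet{knight2026}, writing all its constituents in one form. For $Z\sim N(0,1)$ and $\tau>0$, let
\[
\nu_\tau=\EE\big[Z^2\,\big|\,|Z|>\tau\big],\qquad
f_\tau(z)=(z^2-\nu_\tau)\,\one(|z|>\tau).
\]
For a nonempty set of rows $J$, let $\bar\Y_{J,j}=|J|^{-1/2}\sum_{i\in J}\Y_{ij}$. Given $m\in[d_1]$ and $H>0$, set
\begin{equation}\label{eq:t}
t=\log\left(e\binom{d_1}{m}\right),\qquad \tau=\sqrt{2\ell_2(t)},
\end{equation}
and define
\[
\Delta(m,H)=
\begin{cases}
\displaystyle\one\Big(\max_{J\in\cP_m(d_1)}\frac1{\sqrt{d_2}}\sum_{j=1}^{d_2}\bar\Y_{J,j}>K\sqrt t\Big)&\text{if }t<a_2,\\[12pt]
\displaystyle\one\Big(\max_{J\in\cP_m(d_1)}\sum_{j=1}^{d_2}f_\tau(\bar\Y_{J,j})>KH\Big)&\text{if }t\ge a_2.
\end{cases}
\]
The choice $m=d_1$ gives the linear and truncated $\chi^2$ tests, and $m=s_1$ gives their Bonferroni corrected versions. Let
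\[
\Delta_a=\Delta\big(d_1,\ s_2\ell_2(1)\big),\qquad
\Delta_c=\Delta\big(s_1,\ s_2\ell_2(L_1)+L_1\big),
\]
and let $\Delta_b$ and $\Delta_d$ be the respective tests with rows and columns exchanged. To choose among the four, put
\[
\beta_{21}=\frac{L_1-1}{s_1s_2}\,\one(L_1>a_2),\qquad
\beta_{12}=\frac{L_2-1}{s_1s_2}\,\one(L_2>a_1),
\]
\[
\tilde R=(\psi_{12}+\beta_{21})\wedge(\psi_{21}+\beta_{12})\wedge\phi_{12}\wedge\phi_{21},
\]
and, breaking ties arbitrarily,
\begin{equation}\label{eq:test}
\Delta^*=
\begin{cases}
\Delta_a&\text{if }\tilde R=\phi_{12},\\
\Delta_b&\text{if }\tilde R=\phi_{21},\\
\Delta_c&\text{if }\tilde R=\psi_{12}+\beta_{21},\\
\Delta_d&\text{if }\tilde R=\psi_{21}+\beta_{12}.
\end{cases}
\end{equation}
This is exactly the test of \citet[Proposition 1]{knight2026}, with the free constant in the truncation levels set to $2$ and the free constants in all the cutoffs set to $K$.

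\begin{proposition}\label{prop:ub}
We have $\tilde R\le2R$. Moreover, $\cR(\Delta^*,\mu)<\eta$ whenever $\mu^2\ge M\tilde R$.
\end{proposition}

The second claim of Theorem~\ref{thm:main} follows at once, with $C'=2M$.

\section{Comparison with existing results}\label{sec:comparison}

\subsection{Relation to Knight and Chhor (2026)}

The original lower bound replaces the overlaps by binomial variables, conditions on one of them, and cuts its range into as many as four intervals. The cuts depend on the parameter regime. Each interval produces its own condition on $\mu$, which must then be compared with $R$. This takes twelve lemmas and five auxiliary ones, together with a separate argument when $s_i$ is comparable to $d_i$. Here Lemmas~\ref{lem:moments}--\ref{lem:entropy} replace all of these. The only remaining case distinction concerns the order $k$ of the moment, and it occupies a few lines of Lemma~\ref{lem:product}.

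The original upper bound analyzes four tests separately, using three lemmas of \citet{liu2021}. It then passes through the regimes of the lower bound a second time to compare $\tilde R$ with $R$. Here the comparison is the single line \eqref{eq:compare}, and Lemma~\ref{lem:trunc} is the only distributional fact needed about $f_\tau$. We do not treat the adaptive procedure of that paper, which is a separate result.

\subsection{Relation to Zheng and Wang (2026)}

\citet[Corollary 2]{zheng2026} prove that $(\mu^*)^2\asymp\lambda_*$, where $\lambda_*$ solves $\EE\exp(\lambda_*W_1W_2)=2$. Their upper bound uses the Gaussian reverse H\"older inequality and a likelihood test optimized over priors, and it extends to much more general alternatives. To deduce Theorem~\ref{thm:main} from it, one would still have to evaluate $\lambda_*$, which is the main difficulty of the original proof, and to analyze $\Delta^*$. Our argument does not use their result. Inequality \eqref{eq:series} below gives $\lambda_*\ge R/(8e)$ directly.

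\section{Discussion}\label{sec:discussion}

The proof gives a one-parameter formula for the rate. Let $q_i(k)=s_i\wedge\big(k/\ell_i(k)\big)$ and $F(k)=k/\big(q_1(k)q_2(k)\big)$. Lemma~\ref{lem:product} says that $\inf_kF(k)\ge R/4$, and the argument of Appendix~\ref{app:lb} holds verbatim with $\inf_kF(k)$ in place of $R/4$. Combining these facts with the upper bound, we get
\[
(\mu^*)^2\asymp\inf_{k=1,2,\dots}\ \frac{k}{q_1(k)\,q_2(k)}.
\]
In the proof of Lemma~\ref{lem:product}, the terms $\phi_{12},\phi_{21}$ come from the lowest moments of the overlap, and the terms $\psi_{12},\psi_{21}$ come from the moments of order about $L_1$ and $L_2$.

Moments factor over any number of axes. Thus, for a planted $s_1\times\dots\times s_r$ subtensor, the same argument gives a lower bound on $(\mu^*)^2$ of order $\inf_k k/\big(q_1(k)\cdots q_r(k)\big)$. We do not pursue a matching upper bound here.

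\newpage
\appendix

\begin{center}
\LARGE Supplementary Material
\end{center}

\section{Proof of lower bound}\label{app:lb}

Draw $S_1\in\cP_{s_1}(d_1)$ and $S_2\in\cP_{s_2}(d_2)$ uniformly and independently, and let $\X$ equal $\mu$ on $S_1\times S_2$ and zero elsewhere. The resulting mixture has density
\[
\Lambda(\Y)=\EE_{S_1,S_2}\exp\big(\langle\X,\Y\rangle-\tfrac12\langle\X,\X\rangle\big)
\]
with respect to $\PP_0$, where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Every test $\Delta$ satisfies
\begin{equation}\label{eq:risk}
\cR(\Delta,\mu)\ge\EE_0\big[\Delta+(1-\Delta)\Lambda\big]
\ge1-\tfrac12\EE_0|\Lambda-1|
\ge1-\tfrac12\sqrt{\EE_0\Lambda^2-1}.
\end{equation}
Let $\X'$, with support $S_1'\times S_2'$, be an independent copy of $\X$, and put $W_i=|S_i\cap S_i'|$. Integrating over $\Y$ gives
\[
\EE_0\Lambda^2=\EE\exp\langle\X,\X'\rangle=\EE\exp(\mu^2W_1W_2).
\]
Since $W_1$ and $W_2$ are independent, Lemmas~\ref{lem:moments} and~\ref{lem:product} below yield
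\[
\EE\big[(W_1W_2)^k\big]=\EE\big[W_1^k\big]\,\EE\big[W_2^k\big]\le\big(q_1(k)q_2(k)\big)^k\le(4k/R)^k,
\]
which is \eqref{eq:key}. Using $k!\ge(k/e)^k$, we obtain
\begin{equation}\label{eq:series}
\EE\exp(\mu^2W_1W_2)-1=\sum_{k\ge1}\frac{\mu^{2k}}{k!}\,\EE\big[(W_1W_2)^k\big]
\le\sum_{k\ge1}\Big(\frac{4e\mu^2}{R}\Big)^k.
\end{equation}
If $\mu^2\le(1-\eta)^2R/(8e)$, the ratio of this geometric series is at most $(1-\eta)^2/2\le1/2$, so its sum is at most $(1-\eta)^2$. By \eqref{eq:risk}, every test then has risk at least $1-(1-\eta)/2>\eta$. This proves the first claim of Theorem~\ref{thm:main}. \qed

\subsection{Lemmas for proof of lower bound}

Recall that $q_i(k)=s_i\wedge\big(k/\ell_i(k)\big)$. The nontrivial half of the first lemma is the inequality of \citet{ahle2022}, applied to a hypergeometric variable.

\begin{lemma}\label{lem:moments}
For $i=1,2$ and $k\ge1$, we have $\EE[W_i^k]\le q_i(k)^k$.
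\end{lemma}

\begin{proof}
We drop the index $i$. Since $W\le s$, it suffices to show that $\EE[W^k]\le(k/\ell(k))^k$. A fixed set $A$ with $|A|\le s$ is contained in $S$ with probability $\prod_{0\le j<|A|}\frac{s-j}{d-j}\le(s/d)^{|A|}$. Conditioning on $S'$, we get for $x>0$
\[
\EE(1+x)^W=\EE\sum_{A\subseteq S'}x^{|A|}\,\one(A\subseteq S)\le\Big(1+\frac{xs}d\Big)^s\le e^{ax}.
\]
With $x=k/a$, this reads $\EE e^{\ell(k)W}\le e^k$. The inequality $y\le e^{y-1}$ now gives
\[
\EE\Big(\frac{\ell(k)W}{k}\Big)^k\le\EE e^{\ell(k)W-k}\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:product}
For every $k\ge1$, we have $q_1(k)q_2(k)\le4k/R$.
\end{lemma}

\begin{proof}
Let $F(k)=k/\big(q_1(k)q_2(k)\big)$ and $G(t)=\ell_1(t)\ell_2(t)/t$. By the definition of $q_1$ and $q_2$,
\[
F(k)\ge G(k)\qquad\text{and}\qquad F(k)\ge\ell_2(k)/s_1.
\]
We must show that $F(k)\ge R/4$. Note that $\ell_i(8a_i)=\log9>2$.

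If $k\le8a_1$, then $\ell_1(k)/k\ge\ell_1(8a_1)/(8a_1)\ge1/(4a_1)$, so $F(k)\ge G(k)\ge\ell_2(1)/(4a_1)=\phi_{12}/4$. Likewise, $F(k)\ge\phi_{21}/4$ if $k\le8a_2$.

Now let $k>8(a_1\vee a_2)$. The derivative of $\ell_i(t)/\sqrt t$ has the sign of $2t/(a_i+t)-\ell_i(t)$, which is negative for $t\ge8a_i$. Hence $G$ is decreasing on $[k,\infty)$. If $k\le L_1$, this and Lemma~\ref{lem:entropy} give
\[
F(k)\ge G(L_1)=\frac{\ell_1(L_1)}{L_1}\,\ell_2(L_1)\ge\frac{\ell_2(L_1)}{2s_1}=\frac{\psi_{12}}2.
\]
If $k>L_1$, then $F(k)\ge\ell_2(k)/s_1\ge\psi_{12}$. Thus $F(k)\ge\psi_{12}/2$ either way, and $F(k)\ge\psi_{21}/2$ by symmetry. Averaging the two bounds gives $F(k)\ge(\psi_{12}+\psi_{21})/4$.
\end{proof}

\section{Proof of upper bound}\label{app:ub}

We first show that $\Delta_a$ has risk less than $\eta$ if $\mu^2\ge M\phi_{12}$, and that $\Delta_c$ has risk less than $\eta$ if $\mu^2\ge M(\psi_{12}+\beta_{21})$. Let $\Delta(m,H)$ be either of these tests, and assume the corresponding condition on $\mu$. Take $t\ge1$ and $\tau$ from \eqref{eq:t}, and write $\ell=\ell_2(t)$ and $\delta=\eta/3$. The constants in \eqref{eq:constants} are then $K=40+8\log(1/\delta)$ and $M=8K^2+12/\delta$.

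Under $H_0$, the test maximizes over $e^{t-1}$ sets $J$, and each vector $(\bar\Y_{J,j})_{j\in[d_2]}$ is standard Gaussian. Under an alternative $\X\in\Theta(\mu)$ with support $S_1\times S_2$, let $J^*$ be the set in $\cP_m(d_1)$ that contains $S_1$; it is $[d_1]$ for $\Delta_a$ and $S_1$ for $\Delta_c$. Then
\[
\bar\Y_{J^*,j}=\theta_j+Z_j,\qquad
\theta_j\ge\rho:=\frac{s_1\mu}{\sqrt m}\ \text{ for }j\in S_2,\qquad
\theta_j=0\ \text{ for }j\notin S_2,
\]
where the $Z_j$ are independent $N(0,1)$ variables. The condition on $\mu$ says that
\begin{equation}\label{eq:rho}
\rho^2\ge M\ell\quad\text{for }\Delta_a,\qquad\qquad
\rho^2\ge M(\ell+s_1\beta_{21})\quad\text{for }\Delta_c.
\end{equation}

\subsection{Analysis of the linear tests}\label{app:linear}

Suppose that $t<a_2$. For $Z\sim N(0,1)$ we have $\PP(Z\ge K\sqrt t)\le e^{-K^2t/2}\le\delta e^{-t}$. By a union bound, the Type I error is less than $\delta$.

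Since $\log(1+x)\ge x/2$ on $[0,1]$, we have $a_2\ell\ge t/2$. Under the alternative, the statistic indexed by $J^*$ is Gaussian with variance one, and by \eqref{eq:rho} its mean is at least
\[
\frac{s_2\rho}{\sqrt{d_2}}=\sqrt{a_2\rho^2}\ge\sqrt{Mt/2}\ge2K\sqrt t.
\]
The same tail bound shows that the Type II error is at most $\delta$. The risk is therefore less than $\eta$.

\subsection{Analysis of the truncated \texorpdfstring{$\chi^2$}{chi-square} tests}\label{app:trunc}

Suppose that $t\ge a_2$, so that $\ell\ge\log2>1/2$. We claim that
\begin{equation}\label{eq:H}
s_2\le2s_2\ell\le2H,\qquad t\le2H,\qquad s_2\rho^2\ge MH/3.
\end{equation}
For $\Delta_a$, where $t=1$ and $H=s_2\ell$, all three statements are immediate. For $\Delta_c$, where $t=L_1$ and $H=s_2\ell+t$, only the last needs proof. If $t>a_2$ then $t=1+s_1s_2\beta_{21}$, and if $t=a_2$ then $t\le s_2$. In both cases $t\le s_2+s_1s_2\beta_{21}$. Hence $H\le3s_2(\ell+s_1\beta_{21})$, and \eqref{eq:rho} gives the claim.

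Let $T$ be a sum of at most $d_2$ independent copies of $f_\tau(Z)$, where $Z\sim N(0,1)$. The choice of $\tau$ gives $d_2e^{-\tau^2/2}=d_2/(1+t/a_2)\le s_2^2/t$. Apply Markov's inequality and Lemma~\ref{lem:trunc} with $v=\pm t/(2H)\in[-1,1]$. For either sign,
\begin{equation}\label{eq:deviation}
\PP(\pm T>KH)\le\exp\Big(\frac{s_2^2t}{H^2}-\frac{Kt}8\Big)\le e^{(4-K/8)t}\le\delta e^{-t}.
\end{equation}
By a union bound, the Type I error is less than $\delta$.

Under the alternative, \eqref{eq:deviation} and Markov's inequality show that, with probability at least $1-2\delta$,
\[
\sum_{j\notin S_2}f_\tau(Z_j)\ge-KH
\qquad\text{and}\qquad
\sum_{j\in S_2}Z_j^2\le\frac{s_2}\delta\le\frac{2H}\delta.
\]
Because $\nu_\tau\ge\tau^2$, we have $f_\tau(z)\ge z^2-\nu_\tau$ for every real $z$. Also $(\theta+z)^2\ge\theta^2/2-z^2$, and $s_2\nu_\tau\le2s_2\ell+2s_2\le6H$ by Lemma~\ref{lem:trunc} and \eqref{eq:H}. On the event above, it follows that
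\begin{align*}
\sum_{j=1}^{d_2}f_\tau(\bar\Y_{J^*,j})
&\ge\frac{s_2\rho^2}2-\sum_{j\in S_2}Z_j^2-s_2\nu_\tau-KH\\
&\ge\Big(\frac M6-\frac2\delta-6-K\Big)H
=\Big(\frac{4K^2}3-6-K\Big)H>KH,
\end{align*}
so the test rejects. The Type II error is at most $2\delta$, and the risk is less than $3\delta=\eta$.

\subsection{Proof of Proposition~\ref{prop:ub}}

Both $R$ and $\tilde R$ are symmetric in the two indices, so for the first assertion we may assume that $L_1\le L_2$. By Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:compare}
\beta_{21}\le\frac{L_1}{s_1s_2}\le\frac{2\ell_1(L_1)}{s_2}\le\frac{2\ell_1(L_2)}{s_2}=2\psi_{21}.
\end{equation}
Thus $\psi_{12}+\beta_{21}\le2(\psi_{12}+\psi_{21})$, and $\tilde R\le2R$.

Now let $\mu^2\ge M\tilde R$. If \eqref{eq:test} selects $\Delta_a$ or $\Delta_c$, the condition on $\mu$ for that test holds, and its risk is less than $\eta$ by Sections~\ref{app:linear} and~\ref{app:trunc}. The tests $\Delta_b$ and $\Delta_d$ are covered by transposing $\Y$. \qed

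\section{Additional technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:entropy}
For $i=1,2$, we have $L_i\le2s_i\,\ell_i(L_i)$.
\end{lemma}

\begin{proof}
Drop the index $i$, and put $r=d/s\ge1$ and $u=s(2+\log r)$. Since $\binom ds\le(er)^s$, we have $L\le u$. Moreover $u/a\ge2r$ and $1+2r\ge\sqrt{8r}\ge e\sqrt r$, so
\[
\ell(u)\ge1+\tfrac12\log r=\frac u{2s}.
\]
As $\ell(t)/t$ is decreasing, $\ell(L)/L\ge\ell(u)/u\ge1/(2s)$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $Z\sim N(0,1)$ and $\tau>0$. Then $\tau^2\le\nu_\tau\le\tau^2+2$, and
\[
\EE\exp\big(vf_\tau(Z)/4\big)\le\exp\big(4v^2e^{-\tau^2/2}\big)\qquad\text{for all }v\in[-1,1].
\]
\end{lemma}

\begin{proof}
The density $g(y)\propto y^{-1/2}e^{-y/2}$ of $Z^2$ satisfies $g(y+u)\le e^{-u/2}g(y)$ for $y>0$ and $u\ge0$. Integrating,
\[
\PP(Z^2>y+u)\le e^{-u/2}\,\PP(Z^2>y)\qquad\text{for all }y,u\ge0.
\]
The case $y=0$ gives $p:=\PP(|Z|>\tau)\le e^{-\tau^2/2}$. Let $U\ge0$ have the law of $Z^2-\tau^2$ given $|Z|>\tau$. The case $y=\tau^2$ shows that $U$ is stochastically dominated by an exponential variable with mean $2$. Hence $\nu_\tau-\tau^2=\EE U\in[0,2]$ and $\EE e^{U/4}\le2$.

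The variable $V=(U-\EE U)/4$ is centered, and $\EE e^{|V|}\le e^{1/2}\,\EE e^{U/4}\le4$. For $|v|\le1$, the exponential series gives $e^{vV}\le1+vV+v^2e^{|V|}$, so $\EE e^{vV}\le1+4v^2$. Finally, $f_\tau(Z)/4$ vanishes when $|Z|\le\tau$ and has the law of $V$ given $|Z|>\tau$. Therefore
\[
\EE\exp\big(vf_\tau(Z)/4\big)=1-p+p\,\EE e^{vV}\le1+4v^2p\le\exp\big(4v^2e^{-\tau^2/2}\big).\qedhere
\]
\end{proof}

\end{document}
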